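# Locally Chosen Stepsizes Without Delay Bounds for Asynchronous Nonconvex Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubl and Hale showed that agents running asynchronous block coordinate descent on a nonconvex problem can each choose a stepsize from their own Lipschitz constants and from worst-case delay bounds on their own links. We remove the delay bounds. It suffices for each agent to keep the Lipschitz-weighted sum of its currently unacknowledged stepsizes below a constant $c<1/2$, and the threshold $1/2$ is sharp. The general form of our condition contains the earlier rule. Meeting the condition greedily gives each agent a rate governed by the average delays on its links instead of their maxima. When the agent's diagonal Lipschitz constant dominates its other ones, its cumulative stepsize is within a constant factor of that of every safe local rule, even one that knows all future delays. Under an error bound we also prove geometric convergence, without assuming that stationary points are isolated.

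## I. Introduction

Agents that jointly minimize a function over a network must often compute with outdated copies of each other's variables. The classical remedy is to shrink a common stepsize according to the longest delay anywhere in the network [2]–[4]. Ubl and Hale [1] replaced this with a local rule. They proved convergence when each agent $i$ uses

$$0<\gamma_i<\frac{2}{\sum_{j}L^i_j\,(1+D^j_i+D^i_j)},\tag{1}$$

where $L^i_j$ is a block Lipschitz constant and $D^j_i$ bounds the delay from agent $j$ to agent $i$.

Rule (1) still charges an agent, at every step, for the worst delay that will ever occur on each of its links. One long outage therefore slows the whole run. Outages that occur at different times are charged as if they were simultaneous. The bounds must also exist and be known in advance.

This paper shows that an agent only has to account for the updates that its neighbors have not yet acknowledged. The resulting condition needs no delay bound and can be checked with two extra scalars per message. We prove that its constant is sharp and that it allows stepsizes larger than (1) by an unbounded factor. We also prove geometric convergence, which was announced for (1) in [1] with the proof deferred.

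The closest related work is by Wu et al. [7], who introduced the principle of bounding the sum of the stepsizes used during a delay. Their rule reads one global stepsize history from a server or shared memory. In a network, an agent does not know the stepsizes of the updates it has missed, and each link has its own delay. Sun et al. [8] allow unbounded delays with stepsizes set from a global Lipschitz constant and a globally counted delay. Rates in terms of average or quantile delays are known for centralized stochastic methods [9], [10], and locally computable learning rates are known for online convex optimization [11]. The geometric rates in [3]–[6] use a common stepsize and bounded delays.

Section II describes the problem and the algorithm. Section III contains the convergence results and compares them with earlier ones. Section IV gives an example and two lower bounds, and Section V concludes.

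## II. Problem Statement and Preliminaries

Write $[N]=\{1,\dots,N\}$. Times are nonnegative integers. For a sequence $\eta$ and a set of times $J$, let $\eta[J]=\sum_{t\in J}\eta(t)$, and let $\eta[p,m)$ be the sum over $p\le t<m$.

### A. Problem Statement and Assumptions

**Problem 1.** Using $N$ asynchronous agents, minimize a continuously differentiable $f:\mathbb R^n\to\mathbb R$ over $X\subseteq\mathbb R^n$.

We denote the $i$th blocks of $x$ and $\nabla f$ by $x^{[i]}$ and $\nabla^{[i]}f$, and Euclidean projection by $\Pi$. The standing assumptions are the first three of [1].

**Assumption 1.** $X=X_1\times\dots\times X_N$, with each $X_i$ nonempty, closed and convex.

**Assumption 2.** $\inf_X f>-\infty$.

**Assumption 3.** There are constants $L^i_j=L^j_i\ge0$ such that, on $X$, $\nabla^{[i]}f$ is $L^i_j$-Lipschitz in the $j$th block.

Changing one block at a time gives

$$\|\nabla^{[i]}f(x)-\nabla^{[i]}f(y)\|\le\sum_jL^i_j\|x^{[j]}-y^{[j]}\|\qquad(x,y\in X).\tag{2}$$

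Let $\ell_i=\sum_jL^i_j$, which we may take to be positive, and $L=\max_i\ell_i$. The matrix $(L^i_j)$ has norm at most $L$, so $\nabla f$ is $L$-Lipschitz on $X$. Distinct agents $i,j$ are *neighbors* if $L^i_j>0$.

### B. Algorithm Setup

Agent $i$ updates block $i$ at the times in a set $T^i$. Its copy $x_i(t)$ of the true state $x(t)$ has blocks $x_i^{[j]}(t)=x^{[j]}(\tau^j_i(t))$, where $0\le\tau^j_i(t)\le t$ and $\tau^i_i(t)=t$. Blocks of non-neighbors do not affect the update, so we set $\tau^j_i(t)=t$ for them.

*Algorithm 1:* Starting from $x(0)\in X$, execute for all $i\in[N]$

$$x^{[i]}(t+1)=\Pi_{X_i}\big[x^{[i]}(t)-\gamma_i(t)\nabla^{[i]}f(x_i(t))\big],$$

where $\gamma_i(t)\ge0$, and $\gamma_i(t)=0$ for $t\notin T^i$.

This is the algorithm of [1] with time-varying stepsizes. To choose them, agent $i$ keeps a *window* $I^j_i(t)=\{a^j_i(t),\dots,t\}$ for each $j$ and each $t\in T^i$. We require that $a^j_i(t)\in[0,t]$ be nondecreasing in $t$ and that

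$$\tau^i_j(k)\ge a^j_i(t)\quad\text{for all }k\in T^j\text{ with }k\ge\tau^j_i(t).\tag{3}$$

Thus every update of $j$ that is missing from $i$'s copy uses all of $i$'s updates made before the window. For $j=i$ and for non-neighbors, $I^j_i(t)=\{t\}$. Since $a^j_i\equiv0$ is always valid, (3) does not restrict the delays. Two choices will be used.

- *Echo windows.* Let $\tau^j_i(t)$ be the sending time of the newest message from $j$ that $i$ has received. It is nondecreasing, so $a^j_i(t)=\tau^i_j(\tau^j_i(t))$ satisfies (3). Agent $i$ stamps its messages with the running total of its stepsizes, and $j$ returns the newest stamp it holds. One subtraction then gives the sum of the past stepsizes in the window. No common clock is needed.
- *Fixed windows.* If $t-\tau^j_i(t)\le D^j_i$ for all $t\in T^i$, as in [1], then $a^j_i(t)=\max\{0,t-D^j_i-D^i_j\}$ satisfies (3).

For $t\in T^i$, define the *load* of a nonnegative sequence $\eta$ supported on $T^i$, and the *weighted delay*, by

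$$P^\eta_i(t)=\sum_jL^i_j\,\eta[I^j_i(t)],\qquad\lambda_i(t)=\sum_jL^i_j\,|I^j_i(t)\cap T^i|.\tag{4}$$

For echo windows, $\lambda_i(t)$ is the denominator of (1) with each worst-case round trip replaced by the current one, counted in agent $i$'s own updates.

## III. Convergence Results

We seek a point of $X^*=\{x\in X:x=\Pi_X[x-\nabla f(x)]\}$. We first bound a weighted sum of squared residuals under arbitrary delays, and then prove convergence of the iterates. Let $\Delta=f(x(0))-\inf_Xf$ and

$$r_i(x)=\tfrac{\ell_i}{2}\big\|x^{[i]}-\Pi_{X_i}\big[x^{[i]}-\tfrac2{\ell_i}\nabla^{[i]}f(x)\big]\big\|.$$

If block $i$ is unconstrained, then $r_i(x)=\|\nabla^{[i]}f(x)\|$.

### A. Analysis of Algorithm 1

**Theorem 1.** Let Assumptions 1–3 hold and let $\theta\in(0,1)$. Suppose that each $\gamma_i$ is a sum $\alpha_i+\beta_i$ of nonnegative sequences with

$$\sum_jL^i_j\sup_{t\in T^i}\alpha_i[I^j_i(t)]\;+\;4\sup_{t\in T^i}\sum_jL^i_j\,\beta_i[I^j_i(t)]\;\le\;2\theta.\tag{5}$$

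Then, for arbitrary delays and update times, $f(x(t))\le f(x(0))$ for all $t$, and

$$\sum_{i=1}^N\sum_{t=0}^\infty\gamma_i(t)\,r_i(x(t))^2\le\frac{9\Delta}{1-\theta}.\tag{6}$$

Moreover, $\|x(t+1)-x(t)\|\to0$. If $\tau^j_i(t)\to\infty$ along $T^i$ for all $j$, then $\|x(t)-x_i(t)\|\to0$ along $T^i$.

*Proof:* See Appendix I. ∎

With fixed windows, constant $\alpha_i$ and $\beta_i=0$, condition (5) recovers exactly the range (1). The gain comes from the second term, where the supremum is outside the sum, so that only simultaneous delays add up.

Fix $c\in(0,1/2)$. For $t\in T^i$, the *greedy rule* makes the load equal to $c$:

$$\gamma_i(t)=\frac1{\ell_i}\Big(c-\sum_jL^i_j\,\gamma_i[a^j_i(t),t)\Big).\tag{7}$$

A second rule needs only counts of unacknowledged updates:

$$\gamma_i(t)=\frac{c}{2\lambda_i(t)\big(3+\log_2(\lambda_i(t)/\ell_i)\big)^2}.\tag{8}$$

**Lemma 1.** Rules (7) and (8) give nonnegative stepsizes with load at most $c$, so they satisfy (5) with $\alpha_i=0$ and $\theta=2c$. Under (7), every nonnegative $\eta$ supported on $T^i$ satisfies, for all $m$,

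$$c\,\big(\eta[0,m)\big)^2\le2\,\gamma_i[0,m)\sum_{t\in T^i,\,t<m}\eta(t)P^\eta_i(t).\tag{9}$$

*Proof:* The left ends of the windows never decrease. Hence the sum subtracted in (7) is at most the load at the previous update, or is zero at the first update. By induction, (7) is nonnegative.

For $u>0$, consider the sequence equal to $c/u$ on $\{t\in T^i:\lambda_i(t)\le u\}$ and zero elsewhere. Its load is at most $c$ on its support, and therefore everywhere, since a load cannot grow at a zero step. Average these sequences over $u=2^k\ell_i$, $k\ge0$, with weights $1/((k+1)(k+2))$. The average has load at most $c$. At time $t$, its term with $k=\lceil\log_2(\lambda_i(t)/\ell_i)\rceil$ is at least (8). So (8) has load at most $c$.

Now let $\gamma_i$ be greedy. If $\zeta\ge0$ is supported on $T^i$ and has load at most $c$ wherever it is positive, then $\zeta[0,t)\le\gamma_i[0,t)$ for all $t$. The induction step is trivial if $\zeta(t)=0$, and otherwise

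$$\ell_i\,\zeta[0,t+1)=P_i^\zeta(t)+\sum_jL^i_j\,\zeta[0,a^j_i(t))\le c+\sum_jL^i_j\,\gamma_i[0,a^j_i(t))=\ell_i\,\gamma_i[0,t+1).$$

Apply this to $\zeta=(c/u)\,\eta\,\mathbf 1\{P^\eta_i\le u\}$, and put $Z=\eta[0,m)$ and $\Gamma=\gamma_i[0,m)$. We obtain

$$\eta[\{t<m:P^\eta_i(t)>u\}]\ge Z-u\Gamma/c\qquad(u>0).$$

If $\Gamma=0$, this forces $Z=0$. Otherwise, integrating over $0<u<cZ/\Gamma$ gives (9). ∎

**Theorem 2.** Let Assumptions 1–3 hold and let all agents use (7). For any $i$, any $m$, and any nonempty $S\subseteq T^i\cap[0,m)$, let $\bar\lambda$ be the average of $\lambda_i$ over $S$. Then

$$\gamma_i[0,m)\ge\frac{c\,|S|}{2\bar\lambda},\qquad\min_{t<m}r_i(x(t))^2\le\frac{18\Delta}{c(1-2c)}\cdot\frac{\bar\lambda}{|S|}.$$

*Proof:* The indicator of $S$ has load at most $\lambda_i$. Use it in (9), and then apply (6). ∎

The set $S$ may be chosen in hindsight, for example as the half of the updates with the smallest weighted delays. Delays on links not incident to agent $i$ do not enter its bound.

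### B. Convergence of Algorithm 1 to a Stationary Point

We add the two conditions of Luo and Tseng [12]. The first is the error bound used in [1]. The second weakens the requirement in [1] that all stationary points be uniformly separated.

**Assumption 4.** There are $\delta,\kappa>0$ such that $\operatorname{dist}(x,X^*)\le\kappa\|x-\Pi_X[x-\nabla f(x)]\|$ whenever $x\in X$, $f(x)\le f(x(0))$, and $\|x-\Pi_X[x-\nabla f(x)]\|\le\delta$.

**Assumption 5.** There is $\epsilon>0$ such that $\|x-y\|\ge\epsilon$ whenever $x,y\in X^*$ and $f(x)\ne f(y)$.

Call a run *balanced* if there are times $0=t_0<t_1<\cdots$ and constants $0<h\le H$ such that, for all $i,j$:

- (B1) $\tau^j_i(t)\ge t_{k-1}$ whenever $k\ge1$, $t\in T^i$ and $t\ge t_k$;
- (B2) $h\le\gamma_i[t_k,t_{k+1})\le H$ for all $k$.

The epochs $[t_k,t_{k+1})$ may be arbitrarily long. For an interval $J$ of times, let

$$q(J)=\Big(\frac1{\min_i\gamma_i[J]}+\max_i\gamma_i[J]\Big)^{-1},$$

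with $q(J)=0$ if the minimum is zero. Let $Q_k$ be the largest value of $\sum q(J)$ over partitions of the $k$th epoch into intervals. Then $Q_k\ge(1/h+H)^{-1}$.

**Theorem 3.** Let the conditions of Theorem 1 and Assumptions 4 and 5 hold, and let the run be balanced. Then there are $x^*\in X^*$ and $C<\infty$ such that

$$\|x(t)-x^*\|\le C\exp\Big(-\nu\sum_{l<k}\min\{1,Q_l\}\Big)\qquad\text{for all }k\text{ and }t\ge t_k,$$

where $\nu>0$ depends only on $\theta$, $L$ and $\kappa$.

*Proof:* We follow the error bound strategy of [3], [12]. Let $s(t)=x(t+1)-x(t)$. When $\gamma_i(t)>0$, put

$$z_i(t)=\|s^{[i]}(t)\|,\qquad g_i(t)=\frac{z_i(t)}{\gamma_i(t)},\qquad e_i(t)=\|\nabla^{[i]}f(x(t))-\nabla^{[i]}f(x_i(t))\|,$$

and otherwise set all three to zero. Define the sequences $E=\sum_i\gamma_ig_i^2$ and $W=\sum_i\gamma_i(g_i+e_i)^2$. Suppose that $p'\le p\le m$ and that $\tau^j_i(t)\ge p'$ for all updates at times $t\ge p$. Appendix I shows that

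$$f(x(m))-f(x(p))\le-E[p,m)+\theta E[p',m),\qquad W[p,m)\le9E[p',m).\tag{10}$$

Taking $p=p'=0$ shows that $E$ is summable, so $E_k:=E[t_k,\infty)\to0$.

*Step 1: a point with small residual.* Fix $k\ge1$. By (10), (B1) and the definition of $Q_k$, the $k$th epoch contains an interval $J=[p,m_k)$ with $q(J)>0$ and

$$\sigma_k^2:=\frac{W[J]}{q(J)}\le\frac{9(E_{k-1}-E_{k+1})}{Q_k}.\tag{11}$$

In particular $\sigma_k\to0$. Let $\pi_i=z_i[J]$, and let $u_i$ minimize $g_i+e_i$ over the times in $J$ at which $\gamma_i>0$. Cauchy–Schwarz and the definition of $q$ give

$$\|\pi\|^2\le\sigma_k^2,\qquad\sum_i\big(g_i(u_i)+e_i(u_i)\big)^2\le\sigma_k^2,\qquad W[J]\le\sigma_k^2.$$

Put $x=x(m_k)$, $y^{[i]}=x^{[i]}(u_i+1)$, and

$$v^{[i]}=\nabla^{[i]}f(x)-\nabla^{[i]}f(x_i(u_i))-s^{[i]}(u_i)/\gamma_i(u_i).$$

For $t\in J$ with $\gamma_i(t)>0$, (2) gives

$$\|\nabla^{[i]}f(x)-\nabla^{[i]}f(x_i(t))\|\le e_i(t)+\sum_jL^i_j\pi_j.\tag{12}$$

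Thus $\|v\|\le(1+L)\sigma_k$. Also $\|x-y\|\le\|\pi\|\le\sigma_k$. The optimality conditions of the projections at the times $u_i$ read

$$\langle\nabla f(x)-v,\,w-y\rangle\ge0\qquad(w\in X),\tag{13}$$

that is, $y=\Pi_X[y-\nabla f(x)+v]$. By nonexpansiveness,

$$\|x-\Pi_X[x-\nabla f(x)]\|\le2\|x-y\|+\|v\|\le(3+L)\sigma_k.$$

For large $k$, Assumption 4 gives $\bar x_k\in X^*$ with $\|x-\bar x_k\|\le\kappa(3+L)\sigma_k$.

*Step 2: its objective value.* Every step satisfies $\langle\nabla^{[i]}f(x_i(t)),s^{[i]}(t)\rangle\le0$. Summing over $u_i<t<m_k$ and using (12) gives

$$\langle\nabla f(x),x-y\rangle\le W[J]+L\|\pi\|^2\le(1+L)\sigma_k^2.$$

By (13), $\langle\nabla f(x),y-\bar x_k\rangle\le\|v\|\,\|y-\bar x_k\|$. Smoothness and the stationarity of $\bar x_k$ give

$$-\tfrac L2\|x-\bar x_k\|^2\le f(x)-f(\bar x_k)\le\langle\nabla f(x),x-\bar x_k\rangle+\tfrac L2\|x-\bar x_k\|^2.$$

Together, these bounds yield $|f(x(m_k))-f(\bar x_k)|\le K\sigma_k^2$, where $K$ depends only on $L$ and $\kappa$.

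*Step 3: contraction.* By (B2) and Cauchy–Schwarz, any two iterates with times in $[t_k,t_{k+1}]$ are within $\sqrt{HE_k}$ of each other. Hence $\|\bar x_{k+1}-\bar x_k\|\to0$. By Assumption 5, $f(\bar x_k)$ is eventually a constant $\bar f$, and then $f(x(m_k))\to\bar f$.

Apply (10) with $p'=t_{k-1}$, $p=m_k$ and $m=m_l$, and let $l\to\infty$. Using (11), for large $k$ we get

$$E_{k+1}-\theta E_{k-1}\le f(x(m_k))-\bar f\le\frac{9K}{Q_k}(E_{k-1}-E_{k+1}).$$

With $4\nu=(1-\theta)/(1+9K)$, this implies $E_{k+1}\le e^{-4\nu\min\{1,Q_k\}}E_{k-1}$. Iterating on the products $E_{k+1}E_k$ and using $E_k^2\le E_kE_{k-1}$ gives

$$\sqrt{E_k}\le C'\exp\Big(-\nu\sum_{l<k}\min\{1,Q_l\}\Big).$$

The $Q_l$ are bounded away from zero, so $\sum_{l\ge k}\sqrt{HE_l}$ obeys the same bound with another constant. Hence $x(t)$ converges at the stated rate. Its limit is $\lim_k\bar x_k$, which lies in the closed set $X^*$. ∎

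Bounded delays give balance automatically for our rules. For unbounded delays, a loose form of Awerbuch's synchronizer [13] enforces it. Fix any $0<h\le H_0$. In the *capped greedy rule*, each agent attaches a round counter, initially zero, to its messages. It uses (7), truncated so that its stepsizes within one round sum to at most $H_0$. After each timestep, it raises its counter by one if that sum has reached $h$ and every neighbor has reported a counter at least as large as its own.

**Corollary 1.** Under Assumptions 1–5, $x(t)$ converges to a point of $X^*$ in each of the following cases.

(a) The delays obey the bounds $D^j_i\le B$ at update times, each agent updates at least once in every $B+1$ steps, and the stepsizes satisfy (1).

(b) All delays are at most some unknown $B$, each agent updates at least once in every $B+1$ steps, and the agents use (7) or (8) with echo windows.

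(c) Each $T^i$ is infinite, each $\tau^j_i(t)\to\infty$, the neighbor graph is connected, and the agents use the capped greedy rule with echo windows.

Convergence is geometric in $t$ in cases (a) and (b), and geometric in the number of rounds in case (c).

*Proof:* In (a) and (b), take $t_k=k(3B+1)$. Then (B1) holds, and $\gamma_i(t)\le2/\ell_i$ gives the upper bound in (B2). The stepsizes (1) and (8) are bounded away from zero on $T^i$. For (7), each epoch contains an update whose windows lie within the epoch, so $\gamma_i[t_k,t_{k+1})\ge c/\ell_i$.

In (c), the stepsizes are nonnegative with load at most $c$, as in Lemma 1. Counters of neighbors differ by at most one, so any two counters differ by at most $N-1$. Suppose that they stay bounded, and take an agent whose final counter is smallest. It eventually hears its neighbors' final counters, so its stepsize sum in its last round never reaches $h$. It is therefore never truncated in that round, and its load equals $c$ at each update. But its stepsizes are summable and $a^j_i(t)\to\infty$, so its load tends to zero, a contradiction.

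Let $t_k$ be the first time at which all counters are at least $k(N+1)$. At that time they are all less than $k(N+1)+N$. From $t_k$ on, every message held carries a counter of at least $k(N+1)-1$, so it was sent after $t_{k-1}$. This gives (B1). For each agent, the $k$th epoch contains all of round $k(N+1)+N$ and meets at most $2N+1$ rounds. This gives (B2) with $H=(2N+1)H_0$. ∎

### C. Comparison to Existing Works

**Remark 1.** Corollary 1(a) implies the convergence theorem of [1], adds a geometric rate on its whole stepsize range, and allows continua of stationary points. Part (b) removes the need to know delay bounds, and part (c) removes the need for them to exist. The cap $H_0$ may be arbitrarily large, but the bounds of Theorem 2 are claimed only for the uncapped rule.

**Remark 2.** If the delays always equal known bounds, (1) is better than (7) by a constant factor. Condition (5) is convex, so an agent can use any convex combination of the sequences (1), (7) and (8) and keep the corresponding fraction of each. The minimizing time in Theorem 2 may differ between agents. When all agents update at every step, (6) and (8) also bound $\min_{t<m}\sum_ir_i(x(t))^2$ in terms of the realized delays.

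**Remark 3.** Rule (7) is a per-link, weighted counterpart of the first adaptive policy of Wu et al. [7]. Their principle caps the stepsize sum over a single window, set by the largest current delay. Two further facts are needed here. An agent's own stepsizes can stand in for the unknown stepsizes of its neighbors, and its windows can be averaged with the weights $L^i_j$. Both are established in Lemma 3. Rule (8) decreases like the inverse of the delay, up to logarithms, whereas the rule for deterministic unbounded delays in [8] decreases at least like its inverse square.

## IV. An Example and Lower Bounds

An *outage* of a link is an interval of times $J$ during which both ends hold the values sent at time $\min J$. In the example and in Theorem 4, links have no delay outside their outages. The echo window at $t\in J$ is then $\{\min J,\dots,t\}$.

Consider an agent with $d$ neighbors that updates at every step, with $L^i_j=1$ for itself and each neighbor. Its links suffer outages one at a time, in cyclic order, each lasting $d$ steps. Rule (1) requires $\gamma_i<2/(2d^2-d+1)$. Capping the longest window at $2/\ell_i$, in the manner of [7], also gives an average stepsize below $2/d^2$. So does any sequence controlled by the first term of (5) alone, because the $d$ outages tile each cycle of $d^2$ steps.

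On the other hand, $\lambda_i(t)\le2d$ at all times. By Theorem 2, the greedy rule has average stepsize at least $c/(4d)$. This is larger by a factor of order $d$, and has the order that (1) allows with no delays at all.

The number $2$ on the right of (5) cannot be increased, as gradient descent on a scalar quadratic shows. The number $4$ cannot be decreased:

**Theorem 4.** For every $c>1/2$, there are a problem satisfying Assumptions 1–3, bounded delays, and stepsizes of load at most $c$ for the echo windows, such that $\|x(t+1)-x(t)\|$ is a positive constant and $\|x(t)\|\to\infty$.

Next we compare (7) with all other local rules. An agent's *record* consists of $L^i_i$, $T^i$, and the list of its links with their constants $L^i_j$ and their echo windows at all past and future updates. A *local rule* maps each record to a nonnegative stepsize sequence supported on $T^i$. It is *safe* if $f(x(t))\le f(x(0))$ for all $t$ whenever Assumptions 1–3 hold and all agents use it. The greedy rule is safe by Theorem 1.

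**Theorem 5.** Consider any record with $L^i_i\ge\sum_{j\ne i}L^i_j$. Let $\eta$ be the output of any safe local rule, and let $\gamma_i$ be the output of (7). Then $\eta[0,m)\le(256/c)\,\gamma_i[0,m)$ for all $m$.

*Proofs:* See Appendix II. ∎

## V. Conclusions

Locally chosen stepsizes for asynchronous nonconvex block coordinate descent do not require delay bounds. Limiting the weighted sum of unacknowledged stepsizes gives rates in terms of the delays that actually occur, with a sharp threshold. Under an error bound, it also gives geometric convergence of balanced runs. We leave open whether Theorem 5 holds without its condition on $L^i_i$.

## Appendix I: Proof of Theorem 1

The first lemma is the one-sided Hardy–Littlewood maximal inequality [14], with the classical proof of F. Riesz.

**Lemma 2.** Let $\beta>0$ and $y\ge0$ be finite sequences. Let $y^*(t)$ be the largest $\beta$-weighted average of $y$ over an interval ending at $t$. Then $\sum\beta yy^*\le2\sum\beta y^2$.

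*Proof:* Fix $u>0$. Take the largest $t$ with $y^*(t)>u$, and the shortest interval $[k,t]$ on which $\beta(y-u)$ has positive sum. By minimality, the sum over $[k,l]$ is positive for every $l\in[k,t]$, so $y^*>u$ on $[k,t]$. Repeating to the left of $k$ partitions $\{y^*>u\}$ into such intervals. Hence $u\,\beta[\{y^*>u\}]\le(\beta y)[\{y^*>u\}]$. Integrating over $u$ gives $\sum\beta(y^*)^2\le2\sum\beta yy^*$, and Cauchy–Schwarz finishes the proof. ∎

An *update* is a pair $(i,t)$ with $t\in T^i$. Updates $(i,t)$ and $(j,k)$ are *concurrent* if $k\ge\tau^j_i(t)$ and $t\ge\tau^i_j(k)$. Condition (3) gives the following fact.

(∗) A finite set of updates of agent $i$, all concurrent with one update of agent $j$, lies in the window $I^j_i(t)$ of its latest member.

Fix a horizon $m$. Let $A$ be the symmetric matrix, indexed by the updates before $m$, whose entry is $L^i_j$ if $(i,t)$ and $(j,k)$ are concurrent and zero otherwise. Let $G$ be the diagonal matrix of their stepsizes.

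**Lemma 3.** Under (5), $\|G^{1/2}AG^{1/2}\|\le2\theta$.

*Proof:* The matrix is symmetric with nonnegative entries. It therefore suffices to show $\zeta^\top A\zeta\le2\theta\,y^\top Gy$ for $y\ge0$ and $\zeta=Gy$. Below, all times are update times before $m$, only pairs with $L^i_j>0$ are considered, and $0/0=0$.

Suppose that $\omega^j_i\ge0$ are weights with $\omega^j_i[I^j_i(t)]\le1$ for all $t$, and that $\omega^j_i(t)>0$ wherever $\zeta_i(t)>0$. For positive entries of $\zeta$,

$$2\zeta_i(t)\zeta_j(k)\le\frac{\omega^i_j(k)}{\omega^j_i(t)}\zeta_i(t)^2+\frac{\omega^j_i(t)}{\omega^i_j(k)}\zeta_j(k)^2.$$

Multiply by $L^i_j$ and sum over concurrent pairs. By (∗), the weights $\omega^i_j(k)$ of the updates of $j$ concurrent with $(i,t)$ sum to at most one. Hence

$$\zeta^\top A\zeta\le\sum_i\sum_jL^i_j\sum_t\frac{\zeta_i(t)^2}{\omega^j_i(t)}.\tag{14}$$

The right side separates over agents, so fix $i$ and suppress that index. Let $a$ and $b$ be the two terms on the left of (5). Write $\zeta=\zeta'+\zeta''$, where $\zeta'=\alpha y$ and $\zeta''=\beta y$.

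For $\zeta'$, take $\omega'_j(t)=\alpha(t)/\sup_k\alpha[I^j(k)]$. These weights sum to at most one on each window, and

$$\sum_jL_j\sum_t\frac{\zeta'(t)^2}{\omega'_j(t)}\le a\sum_t\alpha(t)y(t)^2.\tag{15}$$

For $\zeta''$, let $M_j(t)$ be the largest value of $\zeta''[I^j(t')]$ over the windows $I^j(t')$ that contain $t$. Take $\omega''_j=\zeta''/M_j$, which also sums to at most one on each window. If $k\le t$ lie in a common window $I^j(t')$, then $k\in I^j(t)$, since left ends are nondecreasing. Therefore

$$\sum_t\frac{\zeta''(t)^2}{\omega''_j(t)}=\sum_t\zeta''(t)M_j(t)\le2\sum_t\zeta''(t)\,\zeta''[I^j(t)].$$

On the support of $\beta$ we have $\zeta''[I^j(t)]\le\beta[I^j(t)]\,y^*(t)$, with the same $y^*$ for every $j$. Lemma 2, applied on that support, gives

$$\sum_jL_j\sum_t\frac{\zeta''(t)^2}{\omega''_j(t)}\le2\sum_t\beta(t)y(t)y^*(t)P^\beta(t)\le b\sum_t\beta(t)y(t)^2.\tag{16}$$

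If $a=0$ then $\alpha=0$, and if $b=0$ then $\beta=0$, so in these cases one family of weights suffices. Otherwise take $\omega^j=(a\omega'_j+b\omega''_j)/(a+b)$. By Cauchy–Schwarz,

$$\frac{\zeta^2}{\omega^j}\le(a+b)\Big(\frac{(\zeta')^2}{a\omega'_j}+\frac{(\zeta'')^2}{b\omega''_j}\Big).$$

By (15) and (16), agent $i$ contributes at most $(a+b)\sum_t\gamma(t)y(t)^2$ to (14), and $a+b\le2\theta$. ∎

*Proof of Theorem 1:* We use the sequences $s,z,g,e,E,W$ defined above (10), and first prove (10). The projection inequality and (2) give

$$\langle\nabla^{[i]}f(x_i(t)),s^{[i]}(t)\rangle\le-\gamma_i(t)g_i(t)^2,\qquad e_i(t)\le\sum_jL^i_j\,z_j[\tau^j_i(t),t).\tag{17}$$

As in [1], integrating (2) along the step then gives

$$f(x(t+1))-f(x(t))\le-E(t)+\sum_{i,j}L^i_j\,z_i(t)\Big(\tfrac12z_j(t)+z_j[\tau^j_i(t),t)\Big).$$

Every nonzero product on the right comes from a concurrent pair. Let $\hat g$ be the restriction of $g$ to the times in $[p',m)$, and let $\hat z=G\hat g$. Summed over $p\le t<m$, these products total at most $\frac12\hat z^\top A\hat z$, which is at most $\theta E[p',m)$ by Lemma 3. This proves the first inequality in (10).

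For updates with $p\le t<m$, (17) gives $e_i(t)\le(AG\hat g)_{(i,t)}$. By Lemma 3 again,

$$\sqrt{W[p,m)}\le\|G^{1/2}\hat g\|+\|G^{1/2}AG\hat g\|\le3\sqrt{E[p',m)},$$

which is the second.

Taking $p=p'=0$ gives $f(x(m))\le f(x(0))$ and $E[0,\infty)\le\Delta/(1-\theta)$. Condition (5) implies $\gamma_i(t)\le2/\ell_i$, so $z_i(t)^2\le2E(t)/\ell_i\to0$.

For $w\in X_i$ and any $v$, the map $\gamma\mapsto\|w-\Pi_{X_i}[w-\gamma v]\|/\gamma$ is nonincreasing on $\gamma>0$ [15]. With nonexpansiveness, this gives $r_i(x(t))\le g_i(t)+e_i(t)$ whenever $\gamma_i(t)>0$. Now (6) follows from (10).

Finally, let $t\in T^i$ and let $j$ be a neighbor. By (∗), the updates of $j$ in $[\tau^j_i(t),t)$ lie in one of its windows. By (5), their stepsizes sum to at most $2/L^i_j$. Hence

$$\|x^{[j]}(t)-x^{[j]}_i(t)\|^2\le\frac{2}{L^i_j}\,E[\tau^j_i(t),\infty),$$

which tends to zero when $\tau^j_i(t)\to\infty$. ∎

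## Appendix II: Proofs of Theorems 4 and 5

Both proofs place $N=2^d$ agents with scalar blocks on the $d$-dimensional hypercube. Let $\mathcal E_k$ be its $N/2$ edges in direction $k$, each oriented arbitrarily. The objective has the form

$$f(x)=\sum_i\phi(x^{[i]})+\sum_{k=1}^db_k\sum_{(i,j)\in\mathcal E_k}\ \sum_{J\in\mathcal J_k}\psi_J(x^{[i]})\,\chi_J(x^{[j]}),\tag{18}$$

where $b_k\ge0$ and $\mathcal J_k$ is a family of disjoint time intervals. All agents will follow a common nondecreasing path $\xi_t$ with $\xi_0=0$. The *range* of $J$ is the open interval $(\xi_{\min J},\xi_{1+\max J})$. The functions $\psi_J,\chi_J$ vanish to the left of this range. Their derivatives are Lipschitz, take values in $[0,1]$, and vanish outside the range.

For fixed $k$ the ranges are disjoint. So Assumption 3 holds with the constant $b_k$ on $\mathcal E_k$, and with the diagonal constant

$$\operatorname{Lip}(\phi')+\sum_kb_k\sup_{J\in\mathcal J_k}\max\big\{\operatorname{Lip}(\psi_J')\sup\chi_J,\ \operatorname{Lip}(\chi_J')\sup\psi_J\big\}.\tag{19}$$

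The product terms will raise $f$ along the path without appearing in any gradient that an agent computes.

*Proof of Theorem 4:* Fix $c'\in(1/2,c)$, and take $d$ so large that $2c'(\ln d-2)\ge2+\ln d$. Put $u_k=2c'/(k(k+1))$ for $k\le d$, $u_{d+1}=0$, and $b_k=u_k-u_{k+1}$.

Let $v$ be the continuous $(d+1)$-periodic function that equals $1/\max\{1,\xi\}$ on $[0,d]$ and is affine on $[d,d+1]$. This profile comes from the extremal functions of Hardy's inequality. Let $X=\mathbb R^N$, $\phi(0)=0$ and $\phi'=-v$. For a positive integer $M$, set $\xi_t=t/M$. Every agent updates at every step, with stepsize $1/(Mv(\xi_t))$.

The links in direction $k$ have the outages

$$J=\{t:l(d+1)\le\xi_t<l(d+1)+k\},\qquad l=0,1,\dots,$$

and these form $\mathcal J_k$. Let $\chi_J=\psi_J$, where $\psi_J'$ is the smaller of $1$ and twice the distance to the complement of the range of $J$. Then $\sup\psi_J=k-\frac12$.

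Suppose that the agents have followed the path up to time $t$. If $\psi_J'(\xi_t)\ne0$, then $t\in J$, so the copy of the relevant neighbor's block is $\xi_{\min J}$, where $\psi_J=0$. Every agent thus computes the gradient $-v(\xi_t)$. By induction, $x(t)=\xi_t\mathbf 1$ for all $t$.

We next bound $f$ from below. Over each period with $\xi\ge0$, $\phi$ decreases by at most $2+\ln d$. The product terms raise $f(\xi\mathbf 1)/N$ by

$$\tfrac12\sum_kb_k(k-\tfrac12)^2\ge\sum_kb_k\frac{k(k-1)}2=\sum_ku_k(k-1)\ge2c'(\ln d-2).$$

Also $f(\xi\mathbf 1)\ge0$ for $\xi\le0$. So $f$ is bounded below on the diagonal. Since $\nabla f$ is bounded, $f$ decreases at most linearly with the distance to the diagonal.

Now add $\frac\varepsilon2\max\{0,|x^{[i]}-x^{[j]}|-d\}^2$ for every edge, where $\varepsilon>0$. The sum of these terms grows quadratically with that distance, so Assumption 2 holds. The run is unchanged, because each agent's block stays within $d$ of its copies of its neighbors' blocks. The edge constants become $b_k+\varepsilon$, and the diagonal constant is finite and independent of $M$.

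It remains to bound the load. If $\xi_t\bmod(d+1)$ lies in $[k-1,k)$ with $k\le d$, then exactly the directions $k,\dots,d$ are in outage. Since $1/v$ is nondecreasing on $[0,d]$, each of their windows has stepsize sum at most $\int_0^k\max\{1,\xi\}\,d\xi\le k(k+1)/2$. Together they contribute at most

$$(u_k+d\varepsilon)\frac{k(k+1)}2\le c'+d^3\varepsilon.$$

At any time, the windows not in an outage are single steps and contribute at most $Ld/M$. Choosing $\varepsilon$ small and then $M$ large makes the load at most $c$. ∎

*Proof of Theorem 5:* Let the record have diagonal constant $L_0$, link constants $L_1,\dots,L_d$, update set $T$, and windows $I_k(t)=\{a_k(t),\dots,t\}$. Extend each $a_k$ to a nondecreasing function of all times with $a_k(t)\le t$.

Give every agent the update set $T$. For $(i,j)\in\mathcal E_k$, set $\tau^j_i=a_k$ and $\tau^i_j(t)=t$. Both ends of the edge then have the echo windows $I_k$. With the constants $L_0,\dots,L_d$, all agents have the given record and use the stepsizes $\eta$. Put $\xi_t=\eta[0,t)$ and $Z=\xi_m$, which we may assume is positive. Let $X_i=[0,Z]$, so that Assumptions 1 and 2 hold.

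Construct $\mathcal J_k$ backwards. Let $J_1$ be the window $I_k$ of the last update before $m$, and let $J_{l+1}$ be that of the last update before $\min J_l$, for as long as one exists. These intervals are disjoint and cover $T\cap[0,m)$. For $t\in T\cap J_l$, we have $I_k(t)\cap T\subseteq J_l\cup J_{l+1}$, where a nonexistent interval is empty. Hence

$$\sum_{t\in T,\,t<m}\eta(t)\,\eta[I_k(t)]\le\sum_l\eta[J_l]\big(\eta[J_l]+\eta[J_{l+1}]\big)\le2\sum_{J\in\mathcal J_k}\eta[J]^2.\tag{20}$$

Discard the intervals with $\eta[J]=0$. Let $\chi_J'$ and $\psi_J'$ be the symmetric tents of height one on the first and second halves, respectively, of the range of $J$. Their slopes are $4/\eta[J]$ and their integrals are $\eta[J]/4$. In (18), take $b_k=L_k/2$ and

$$\phi'(\xi)=-1+\tfrac{L_0}2\operatorname{dist}(\xi,\{\xi_0,\dots,\xi_m\}).$$

Then (19) is at most $L_0/2+\sum_kL_k/2\le L_0$, so Assumption 3 holds with the recorded constants.

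Suppose that the agents have followed the path up to a time $t<m$, and let $(i,j)\in\mathcal E_k$ and $J\in\mathcal J_k$. The product term contributes $b_k\psi_J(\xi_t)\chi_J'(\xi_t)=0$ to the gradient of $j$. It contributes $b_k\psi_J'(\xi_t)\chi_J(\xi_{a_k(t)})$ to that of $i$. This is also zero, because $\psi_J'(\xi_t)\ne0$ forces $t\le\max J$, and hence $a_k(t)\le\min J$. Every agent thus computes the gradient $-1$, and by induction $x(m)=Z\mathbf 1$. By (20),

$$\frac{f(x(m))-f(x(0))}N=-Z+\frac{L_0}8\sum_{t<m}\eta(t)^2+\sum_k\frac{L_k}{64}\sum_{J\in\mathcal J_k}\eta[J]^2\ge-Z+\frac1{128}\sum_{t\in T,\,t<m}\eta(t)P^\eta_i(t).$$

Safety makes the last sum at most $128Z$. Inequality (9) then gives $cZ\le256\,\gamma_i[0,m)$. ∎
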